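# A TIGHT CONDITIONAL LOWER BOUND FOR COMPUTING A GENERALIZED JACOBIAN DETERMINISTICALLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two tasks: finding one element of the B-subdifferential of Fischer's reformulation of the generalized complementarity problem (GCP), and finding one Clarke subgradient of a function built from arithmetic operations and absolute values. For a program of size $s$ in $n$ variables, both take $O(s)$ operations with randomization and $O(ns)$ without it. We study deterministic algorithms in exact real arithmetic that receive the real data of the program as input. Any such algorithm is shown to yield arbitrarily accurate approximations of the entire Jacobian of a polynomial map of bounded degree, with about the same number of multiplications when $s\ge n^2$. Consequently the factor $n$ cannot be replaced by $n^\delta$ for any $\delta<1$, provided that the 3-uniform hyperclique hypothesis holds for arithmetic circuits with real constants. Independently of that hypothesis, an exponent $\delta<2/3$ would force every real $D\times D\times D$ tensor to have asymptotic rank at most $D$.

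**Key words.** generalized complementarity problem, generalized Jacobian, cheap subgradient principle, algebraic computation tree, hyperclique hypothesis, asymptotic rank

**AMS subject classifications.** 90C33, 49J52, 68Q17

## 1. Introduction.

Given smooth maps $F,G:\mathbb R^n\to\mathbb R^n$, the GCP asks for a point $x$ at which $F(x)$ and $G(x)$ are nonnegative and orthogonal. Fischer's function $\phi(y,y')=\sqrt{y^2+y'^2}-y-y'$ turns it into the equation $H(x)=0$, where $H_i=\phi(F_i,G_i)$. At every iterate, the trust region method of Jiang, Fukushima, Qi, and Sun [13] needs diagonal matrices $D^F,D^G$ with

$$V=D^F\nabla F(x)^T+D^G\nabla G(x)^T\in\partial_BH(x).\tag{1.1}$$

In [13, section 7] they are read off from a direction $d$. At each index with $F_i(x)=G_i(x)=0$, this direction must give $(\nabla F_i^Td,\nabla G_i^Td)\ne0$, unless both gradients vanish. When $G(x)=x$, the vector of ones will do; compare [10]. For the GCP, $d$ is built by up to $n$ successive corrections. If a program of size $s$ evaluates $F$ and $G$, this takes $O(ns)$ operations. By contrast, a product with $V$ takes $O(s)$ operations, and a random $d$ almost surely gives $D^F,D^G$ in $O(s)$ operations.

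The same gap is a basic question in nonsmooth automatic differentiation. The gradient of a smooth program costs $O(s)$ [2]. For programs containing absolute values, Kakade and Lee [15] obtain a Clarke subgradient at cost $O(s)$ from a random direction. The deterministic methods [12, 16, 17, 22] cost $O(ns)$ in the worst case. Bolte, Boustany, Pauwels, and Pesquet-Popescu [5] record the reduction of the factor $n$ as an open question and conjecture that no general cheap subgradient principle exists. They prove that finding *two* subgradients is NP-hard, and that $n$ *prescribed* directional derivatives require overhead $n^{\omega-2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. Neither result applies to one freely chosen subgradient. Moreover, a bound $n^{\omega-2}$ is trivial if $\omega=2$, and it is at most $n^{1/4}$ according to [23]. The oracle bounds of [14, 18] concern a different task, that of finding approximately stationary points.

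In this paper we prove three results, each for both (1.1) and the subgradient problem. They concern deterministic algorithms that use exact real arithmetic and must be correct for all real values of the program's data.

* With no unproved assumption, such an algorithm can be converted into an approximate computation of a whole $n\times n$ Jacobian of bounded degree. For $s\ge n^2$, the number of multiplications grows only by a power of $\log n$ (Theorem 5.3).
* The exponent of $n$ in $O(ns)$ is optimal, unless arithmetic circuits with real constants and size $O(N^{4-\epsilon})$ can count tetrahedra in 3-uniform hypergraphs on $N$ vertices, up to rounding (Theorem 6.3).
* The exponent is at least $2/3$ if $\omega>2$, or if the set cover conjecture holds (Theorem 6.4).

Deriving computations from algebraic tests goes back to Lickteig [19] and to Bürgisser, Karpinski, and Lickteig [8], who treated problems of linear algebra. Perturbing a singular equation and applying Newton's iteration to power series is an idea of Bürgisser [6]. The difficulty here is that a Clarke subgradient may vanish although the underlying matrix does not, so it supplies no equality test. We overcome this with a parity argument based on a theorem of Sullivan [27]. We then exhibit a matrix that is cheap to apply but whose trace counts tetrahedra.

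Section 2 fixes the model. Section 3 reduces both problems to one decision problem, and section 4 extracts a nonsingular equation from any algorithm for it. Section 5 recovers the whole Jacobian. The lower bounds are derived in section 6, and section 7 discusses their scope.

Throughout, $\partial_BH(x)$ is the set of limits of Jacobians of $H$ at points of differentiability tending to $x$. For a scalar function, its convex hull is the Clarke subdifferential. We write $E_i$ for the $i$th row of a matrix $E$, $\|E\|$ for its Frobenius norm, and $\langle W,E\rangle=\sum W_{il}E_{il}$. For a vector $\lambda$, put $\Lambda=\operatorname{diag}(\lambda)$. The Euler characteristic is denoted by $\chi$, and $\log$ has base 2.

## 2. Model and preliminaries.

A *program* is a sequence of operations $+,-,\times,|\cdot|$ applied to variables $x\in\mathbb R^n$, data $a\in\mathbb R^p$, real constants, and earlier results. It is *smooth* if it contains no absolute value. Its *size* is the total number of variables, data, operations, and outputs. Since $|y|=\phi(y,0)+y=2\max\{y,0\}-y$, the lower bounds also apply when $\phi$ or the ReLU function is the nonsmooth operation.

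A deterministic algorithm is represented by a finite *algebraic computation tree*. Each internal node either performs one of $+,-,\times,/,\sqrt{\ }$ on inputs, real constants, and earlier results, or branches three ways on the sign of such a value. No input may lead to an undefined operation. The cost is the depth. The tree may depend on the program in any way, but it receives $a$ as input. We consider two problems.

**(S)** An instance is a scalar program $f(a,x)$. Given $a$, return a Clarke subgradient of $f(a,\cdot)$ at $0$.

**(J)** An instance is a smooth program for $F(a,\cdot),G(a,\cdot):\mathbb R^n\to\mathbb R^n$. Given $a$, return the diagonals of matrices $D^F,D^G$ satisfying (1.1) at $x=0$.

Other points $x$ can be treated by including them in the data.

DEFINITION 2.1. *A number $\delta\ge0$ is* admissible *for one of these problems if, for every $\epsilon>0$, each instance of size $s$ with $n$ variables is solved by a tree of depth $O_\epsilon(n^\delta s^{1+\epsilon})$.*

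The number 1 is admissible for (S) by [17, 22]. It is admissible for (J) by [13, section 7]: the Jacobians cost $O(ns)$, and each of the at most $n$ corrections of $d$ costs one further directional differentiation.

For a complex polynomial map $g$, let $L(g)$ be the least number of multiplications needed to compute it when affine combinations with constant coefficients are free. The maps with $L(g)\le L$ have degree at most $2^L$ and form a constructible set, whose Euclidean and Zariski closures therefore agree. We write $\underline L(g)\le L$ if $g$ lies in this closure. This is the usual approximative complexity [6, 7]. It does not increase when we take linear combinations of components or set variables to zero. Also,

$$\underline L(g,g')\le\underline L(g)+\underline L(g'),\qquad \underline L\big(\Psi(\cdot,g(\cdot))\big)\le L(\Psi)+\underline L(g)\tag{2.1}$$

for polynomial maps $g'$ and $\Psi$.

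A *Nash function* is one that is real analytic and semialgebraic. We use semialgebraic choice, triangulation, Hardt's triviality theorem, and the finiteness of the set of critical values of a Nash function [4]. We also need the following results.

**(G1)** If $g\ge0$ is continuous and semialgebraic on a compact semialgebraic set, then $\{g\le\epsilon\}$ is homotopy equivalent to $\{g=0\}$ for all small $\epsilon>0$ [11].

**(G2)** Let $g$ be a bounded semialgebraic map on $U\times(0,\epsilon_0)$, where $U$ is nonempty and open. There are an integer $q\ge1$, a nonempty open $U'\subset U$, and $t_0>0$ such that $g(u,t^q)$, $0<t<t_0$, extends analytically to $U'\times(-t_0,t_0)$ [24].

**(G3)** At every point $x$ of a real analytic set $X$, the local Euler characteristic $\chi(X,X\setminus\{x\})$ is odd [27].

## 3. Reformulation as a test.

Let $A(a)$ be an $r\times m$ matrix of real polynomials, with $1\le r,m\le n$. For an input $w=(a,a',C,C')$, put

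$$b=(a,a'),\qquad E=C-A(a),\qquad E'=C'-A(a').$$

For $i=1,\dots,r$, define the nonempty open set

$$\Sigma_i=\{\lambda\in(-1,1)^r\mid \lambda_i>0,\ \lambda_l<0\text{ for }l\ne i\}.$$

DEFINITION 3.1. *A* test *for $A$ is a tree that accepts $w$ whenever $E=E'=0$, and rejects $w$ whenever, for some $i$, we have $E_i\ne0$ and $E'=\Lambda E$ with $\lambda\in\Sigma_i$. Its answer on other inputs is arbitrary.*

LEMMA 3.2. *Suppose that a smooth program of size $s$ computes $A(a)x$. Each of* (S) *and* (J) *has an instance with $n$ variables and size $O(s+n^2)$ such that a tree of depth $T$ for that instance gives a test for $A$ of depth $T+O(s+n^2)$.*

*Proof.* Pad $E$ and $E'$ with zeros to order $n$. With $w$ as data, $Ex$ and $E'x$ have programs of size $O(s+n^2)$.

For (S), take

$$f(w,x)=\sum_{i=1}^r\operatorname{mid}\{(Ex)_i,(E'x)_i,0\}.\tag{3.1}$$

The median equals $y+y'-\max\{y,y',0\}-\min\{y,y',0\}$, so it costs a bounded number of operations. If $E=E'=0$, then $f(w,\cdot)=0$. Further, $\operatorname{mid}\{y,\mu y,0\}$ equals $\mu y$ for $0<\mu<1$ and equals $0$ for $\mu<0$. Hence $E'=\Lambda E$ with $\lambda\in\Sigma_i$ gives $f(w,x)=\lambda_iE_ix$. We obtain a test by accepting exactly when the returned subgradient is zero.

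For (J), take $F=Ex$ and $G=-Ex$, so that $H_i(x)=\sqrt2\,|E_ix|$. Every $V\in\partial_BH(0)$ is the Jacobian of $H$ at some $y$ such that $E_iy\ne0$ for all nonzero rows $E_i$. With $e$ the vector of ones,

$$e^TVy=\sqrt2\sum_i|E_iy|.$$

Thus $V^Te=0$ if and only if $E=0$. Given $D^F,D^G$, the vector $V^Te=E^T(D^F-D^G)e$ costs $O(s+n^2)$ by reverse differentiation [2]. Accept exactly when it vanishes. □

Call a branch-free computation *regular* on an open set if its divisors are nonzero and its radicands are positive there.

LEMMA 3.3. *Suppose that $A$ has a test of depth $T$. There are an open ball $\Omega\subset\mathbb R^{2p}$, a number $R>0$, and a Nash function $P\ge0$ on*

$$\mathcal U=\{w\mid b\in\Omega,\ \|E\|<R,\ \|E'\|<R\}$$

*with the following properties. The function $P$ has a regular computation of length $O(T)$ on $\mathcal U$, it vanishes when $E=E'=0$, and the test accepts each of its zeros.*

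*Proof.* Classify the inputs with $E=E'=0$ by the path they follow and by which radicands on that path vanish. This partitions the space of $b$ into finitely many semialgebraic sets. One of them contains an open ball $\Omega$.

Take the corresponding path, and replace each square root of a vanishing radicand by the constant zero. After shrinking $\Omega$ and choosing $R$ small, the resulting computation is regular on $\mathcal U$, and its nonzero branching values keep their signs there. Let $P$ be the sum of the squares of the vanishing branching values and the vanishing radicands. Then $P=0$ when $E=E'=0$.

If $w\in\mathcal U$ and $P(w)=0$, induction along the path shows that the tree computes the same values as the modified computation and follows that path. The path is accepting. □

## 4. A nonsingular equation.

The zero set of $P$ may be large and singular. We shall show that certain critical points on nearby level sets nevertheless approach $E=0$. The first lemma is a form of a known parity principle for algebraic families [1]. We include its short proof.

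LEMMA 4.1. *Let $\mathcal D$ be open, convex, and semialgebraic, let $\mathbb S$ be a Euclidean sphere, and let $g$ be a Nash function on $\mathcal D\times\mathbb S$. Then $\chi(\{y\mid g(u,y)=0\})$ has the same parity for all $u$ in a dense open semialgebraic subset of $\mathcal D$.*

*Proof.* By Hardt's theorem, $\{g=0\}$ is locally trivial over a dense open semialgebraic set. Join two distinct points of that set by a segment. Let $X$ be the part of $\{g=0\}$ above the segment, and let $Y$ be the union of the two end fibers. Triangulate the compact pair $(X,Y)$.

For a simplex $\sigma$, let $\nu(\sigma)$ count the simplices having $\sigma$ as a face, including $\sigma$ itself. Modulo 2, this is the local Euler characteristic of $X$ at an interior point of $\sigma$. Off $Y$, the set $X$ is locally real analytic, so $\nu(\sigma)$ is odd by (G3). Near $Y$, it is homeomorphic to $Y\times[0,1)$, so $\nu(\sigma)$ is even for $\sigma\subset Y$.

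Every simplex has an odd number of nonempty faces. Therefore $\sum_\sigma\nu(\sigma)$ is congruent both to the number of all simplices and to the number of those not in $Y$. It follows that $\chi(Y)$ is even. □

With $P$ as in Lemma 3.3, define

$$\psi(b,\lambda,E)=P\big(b,\ A(a)+E,\ A(a')+\Lambda E\big)$$

for $b\in\Omega$, $\lambda\in(-1,1)^r$, and $\|E\|<R$. This function is Nash and nonnegative, and

$$\psi(b,\lambda,0)=0,\qquad \psi(b,\lambda,E)=0,\ \lambda\in\Sigma_i\ \Longrightarrow\ E_i=0.\tag{4.1}$$

LEMMA 4.2. *There are a nonempty open set $U$ of triples $u=(b,\lambda,Z)$, with $Z\in\mathbb R^{r\times m}$, an integer $q\ge1$, and an analytic map $\hat E$ on $U\times(-t_0,t_0)$ such that $\hat E(u,0)=0$ and the following holds. For $0<t<t_0$ there is a scalar $\hat\tau(u,t)$, analytic in $(u,t)$, such that $(\hat E,\hat\tau)$ solves*

$$E-\tau\nabla_E\psi(b,\lambda,E)=Z,\qquad \psi(b,\lambda,E)=t^q,\tag{4.2}$$

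*and the Jacobian of* (4.2) *with respect to $(E,\tau)$ is nonsingular at this solution.*

*Proof.* Let $Z$ range over an open ball on which $0<\|Z\|<R/3$. For $0\le\sigma\le1$, put

$$S_\sigma=\{E\mid\|E-Z\|=(1+\sigma)\|Z\|\}.$$

The origin lies on $S_0$ and on no other of these spheres.

*Step 1: parity.* Let $\psi_i=\psi+\sum_{l\le i}\|E_l\|^2$ for $0\le i\le r$. Parametrize the spheres by the unit sphere. Apply Lemma 4.1 to $\psi_i$ on $S_0$ with parameter $u$, and separately on $S_\sigma$ with parameter $(u,\sigma)$, $0<\sigma<1$.

By (4.1), $\psi_{i-1}$ and $\psi_i$ have the same zeros when $\lambda$ lies in the open set $\Sigma_i$. Hence, in each of the two families, $\psi_0,\dots,\psi_r$ have the same generic parity. The only zero of $\psi_r$ is $E=0$. We conclude that, for $u$ in a nonempty open semialgebraic set,

$$\chi(\{\psi=0\}\cap S_0)\ \text{is odd},\qquad \chi(\{\psi=0\}\cap S_\sigma)\ \text{is even}\tag{4.3}$$

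for all but finitely many $\sigma\in(0,1)$.

*Step 2: critical points.* Fix $u$ and $\sigma$ satisfying (4.3). By (G1), for all small $\epsilon>0$ the sets $\{\psi\le\epsilon\}\cap S_0$ and $\{\psi\le\epsilon\}\cap S_\sigma$ have different Euler characteristics. If $\epsilon$ were a regular value of $\psi|_{S_{\sigma'}}$ for every $\sigma'\in[0,\sigma]$, these sets would be diffeomorphic, by Ehresmann's theorem for manifolds with boundary. Thus some $E$ between the two spheres satisfies

$$\psi=\epsilon,\qquad\nabla_E\psi\in\mathbb R\,(E-Z).\tag{4.4}$$

For small $\epsilon$ this gradient is nonzero, because $\psi(b,\lambda,\cdot)$ has finitely many critical values.

The solutions of (4.4) with $\|Z\|\le\|E-Z\|\le2\|Z\|$ form a compact set. Choose semialgebraically one that is nearest to $Z$, and call it $E(u,\epsilon)$. Since $\sigma$ can be taken arbitrarily small,

$$\|E(u,\epsilon)-Z\|\to\|Z\|\quad\text{as }\epsilon\downarrow0.\tag{4.5}$$

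After the set of $u$ is shrunk, existence and nonvanishing of the gradient hold on a common interval $0<\epsilon<\epsilon_0$. By (G2), $\hat E(u,t)=E(u,t^q)$ extends analytically to some $U\times(-t_0,t_0)$. For $t>0$, the relation $\hat E-Z=\hat\tau\nabla_E\psi$ defines an analytic function $\hat\tau$, and (4.2) holds.

*Step 3: the limit and nonsingularity.* For $t>0$, differentiating $\psi(b,\lambda,\hat E)=t^q$ with respect to $Z$ gives $(\partial_Z\hat E)^T(\hat E-Z)=0$. Consequently

$$\nabla_Z\tfrac12\|\hat E-Z\|^2=Z-\hat E.$$

By analyticity this also holds at $t=0$. There (4.5) shows that the left side is $\nabla_Z\frac12\|Z\|^2=Z$. Hence $\hat E(u,0)=0$.

Finally, for fixed $(b,\lambda)$, the map $(Z,\epsilon)\mapsto(\hat E,\hat\tau)$ is a differentiable right inverse of $(E,\tau)\mapsto(E-\tau\nabla_E\psi,\psi)$. The latter has a square Jacobian, which is therefore nonsingular. □

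PROPOSITION 4.3. *Suppose that $A$ has a test of depth $T$. There are a diagonal matrix $\Lambda$ and a nonempty open set $\Omega'\subset\mathbb R^{2p}$ with the following property. Put $K(b)=A(a')-\Lambda A(a)$. For each $b_0\in\Omega'$ there are analytic germs $\Gamma_k(b,K)$, $k=1,2,\dots$, at $(b_0,K(b_0))$ such that*

(a) *every Taylor coefficient of $\Gamma_k(b,K(b))-A(a)$ at $b_0$ tends to zero as $k\to\infty$;*

(b) *for each $j\ge1$, the coefficient of $z^j$ in*

$$\Gamma_k\Big(b_0+\sum_{i\ge1}b^{(i)}z^i,\ K(b_0)+\sum_{i\ge1}K^{(i)}z^i\Big)$$

*is a polynomial map of the $b^{(i)},K^{(i)}$ of complexity $L=O_j(T+n^2)$, uniformly in $k$ and $b_0$.*

*Proof.* Choose $\Omega'\times\{\lambda\}\times\{Z_0\}\subset U$. Treating $K$ as an independent matrix, define

$$Q(b,K,C)=P(b,C,\Lambda C+K),\qquad \Xi(b,K,C,\tau)=(C-\tau\nabla_CQ,\ Q).$$

Reverse differentiation gives a regular computation of $\Xi$ of length $O(T+n^2)$. Note that $Q(b,K(b),A(a)+E)=\psi(b,\lambda,E)$.

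Fix $b_0=(a_0,a_0')$ and set $\tilde C=Z_0+A(a_0)$. For $b$ near $b_0$, let $u(b)=(b,\lambda,\tilde C-A(a))$. Take $t_k\downarrow0$. By Lemma 4.2,

$$C=A(a)+\hat E(u(b),t_k),\qquad\tau=\hat\tau(u(b),t_k)$$

solves $\Xi(b,K(b),C,\tau)=(\tilde C,t_k^q)$. At $b_0$, the Jacobian $J_k$ of $\Xi$ with respect to $(C,\tau)$ is nonsingular. Let $\Gamma_k(b,K)$ be the $C$-component of the resulting implicit function. Then

$$\Gamma_k(b,K(b))-A(a)=\hat E(u(b),t_k).$$

Since $\hat E$ is analytic and vanishes at $t=0$, this proves (a).

For (b), work modulo $z^{j+1}$. Start with the constant value of $y=(C,\tau)$ at $b_0$, and iterate

$$y\leftarrow y-J_k^{-1}\big(\Xi(b,K,y)-(\tilde C,t_k^q)\big).$$

Each iteration makes one more coefficient correct. The constant terms of all intermediate series are fixed numbers, and the computation of $\Xi$ is regular. Hence each of its operations costs $O(j^2)$ multiplications of coefficients. Multiplication by the constant matrix $J_k^{-1}$ is free in the measure $L$. □

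## 5. Computation of the whole Jacobian.

Proposition 4.3 recovers $A(a)$ only from $K(b)$, which may be just as hard to compute. We remove this circularity one Taylor order at a time. For a polynomial matrix $A$, let $A^{[j]}_a(h)$ denote the coefficient of $z^j$ in $A(a+zh)$. For a linear space $\mathcal W$ of matrices, let $\langle\mathcal W,A^{[j]}_a\rangle$ be the polynomial map of $h$ obtained by pairing with a basis of $\mathcal W$. Its complexity does not depend on the basis.

LEMMA 5.1. *Suppose that $A$ has a test of depth $T$, and that $\underline L(A_a^{[1]},\dots,A_a^{[j-1]})\le L_0$ for every real $a$. For each $(a,a')\in\Omega'$, there are a point $\bar a\in\{a,a'\}$ and a space $\mathcal W$ of dimension at least $rm/2$ such that*

$$\underline L\big(\langle\mathcal W,A^{[j]}_{\bar a}\rangle\big)\le L':=2L_0+O_j(T+n^2).$$

*Proof.* Use Proposition 4.3 at $b_0=(a,a')$ along the line $b(z)=(a+zh,a'+zh')$. The coefficients of $K(b(z))$ are

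$$K^{(i)}=A^{[i]}_{a'}(h')-\Lambda A^{[i]}_a(h).$$

Let $Y_k(h,h')$ be the coefficient of $z^j$ in $\Gamma_k(b(z),K(b(z)))$. By part (a) of that proposition, $Y_k\to A_a^{[j]}(h)$.

Regard $r\times m$ matrices as vectors of length $rm$. The chain rule gives

$$Y_k-B_kK^{(j)}=\Psi_k(h,h',K^{(1)},\dots,K^{(j-1)}),$$

where $B_k$ is the constant matrix $\partial_K\Gamma_k$ at the base point. The map $\Psi_k$ is obtained from the one in part (b) by setting $K^{(j)}=0$. By (2.1), the left side has approximative complexity at most $L'$.

Multiply the identity by an invertible matrix that makes the rows of $[I,-B_k]$ orthonormal. Along a subsequence, the normalized matrices converge to some $[\Pi_1,\Pi_2]$ of rank $rm$. In the limit,

$$\underline L\big((\Pi_1-\Pi_2\Lambda)A_a^{[j]}(h)+\Pi_2A_{a'}^{[j]}(h')\big)\le L',$$

where $\Lambda$ acts by scaling rows. The matrix $[\Pi_1-\Pi_2\Lambda,\Pi_2]$ also has rank $rm$, so one of its blocks has rank at least $rm/2$. Set $h'=0$ or $h=0$ accordingly, and take the row space of that block as $\mathcal W$. □

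We have no control over $\mathcal W$. To make progress, we shall apply Lemma 5.1 to a compression of the matrix that is independent of all linear combinations already obtained. Let $\eta_n=1+\frac12+\dots+\frac1n$. For $I\subset\{1,\dots,n\}$, identify $\mathbb C^{I\times m}$ with the $n\times m$ matrices whose rows outside $I$ vanish.

LEMMA 5.2. *Let $\mathcal W\subset\mathbb C^{n\times n}$ have codimension $\ell\ge1$. There are $I$ and $m\le n$ with $|I|m\ge\ell/\eta_n$ such that, for Zariski generic $B\in\mathbb C^{n\times m}$, the map*

$$\mathbb C^{I\times m}\to\mathbb C^{n\times n}/\mathcal W,\qquad W\mapsto WB^T\tag{5.1}$$

*is injective.*

*Proof.* Let $\mathcal R_i$ consist of the matrices supported on row $i$. Put $\mathcal W_i=\mathcal W+\mathcal R_1+\dots+\mathcal R_i$ and $\ell_i=\dim\mathcal W_i-\dim\mathcal W_{i-1}$. Then

$$\sum_{m=1}^n|\{i\mid\ell_i\ge m\}|=\sum_i\ell_i=\ell.$$

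Hence, for some $m$, the set $I=\{i\mid\ell_i\ge m\}$ satisfies $|I|m\ge\ell/\eta_n$.

For $i\in I$, the space $\mathcal R_i\cap\mathcal W_{i-1}$ has codimension $\ell_i\ge m$ in $\mathcal R_i\cong\mathbb C^n$. A generic $B$ has rank $m$, and its range meets each of these spaces only at zero. If $W\ne0$ and $WB^T\in\mathcal W$, the last nonzero row of $W$ contradicts this. □

THEOREM 5.3. *There is an absolute constant $c_0$ with the following property. Let $M(a)$ be an $n\times n$ matrix of real polynomials of degree at most $d$, and let a smooth program of size $s$ compute $M(a)x$. Suppose that, for one of* (S) *and* (J), *every instance with $n$ variables and size at most $c_0(s+n^2)$ is solved by a tree of depth at most $T$. Then*

$$\underline L(M)=O_d\big((T+s+n^2)(\log 2n)^{2d}\big).$$

*Proof.* Put $T_*=T+s+n^2$. For a set of rows $I$ and a real $n\times m$ matrix $B$ with $m\le n$, let $A(a)=M(a)_IB$. Products with $A(a)$ have programs of size $O(s+n^2)$. By Lemma 3.2, every such $A$ has a test of depth $O(T_*)$.

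We construct bounds $L_j$ such that

$$\underline L(M_a^{[1]},\dots,M_a^{[j]})\le L_j\quad\text{for all }a\in\mathbb C^p.$$

Since $M_a^{[1]}$ is linear, $L_1=0$. Let $j\ge2$, and let $L'=2L_{j-1}+O_j(T_*)$ be the bound from Lemma 5.1. It applies to every $A=M_IB$, because the entries of $A_a^{[i]}$ are linear combinations of those of $M_a^{[i]}$.

Call a subspace $\mathcal W\subset\mathbb C^{n\times n}$ *$L$-cheap at $a$* if $\underline L(\langle\mathcal W,M_a^{[j]}\rangle)\le L$. Let $\mathcal Z(\ell,L)$ be the set of $a\in\mathbb C^p$ at which some subspace of codimension $\ell$ is $L$-cheap. Cheapness is a Zariski closed condition on $(a,\mathcal W)$, and the Grassmannian is complete. Therefore $\mathcal Z(\ell,L)$ is Zariski closed. We claim that, for $\ell\ge1$,

$$\mathcal Z(\ell,L)=\mathbb C^p\ \Longrightarrow\ \mathcal Z(\ell',L+L')=\mathbb C^p\ \text{ for some }\ell'\le\Big(1-\frac1{2\eta_n}\Big)\ell.\tag{5.2}$$

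Assume the left side. For each $(I,m)$ with $|I|m\ge\ell/\eta_n$, consider the pairs $(a,B)$ for which (5.1) is injective for some subspace of codimension $\ell$ that is $L$-cheap at $a$. These finitely many sets of pairs are constructible, by Chevalley's theorem. By Lemma 5.2, for each $a$ one of them has a dense fiber over $a$. Hence one of them is dense, and so contains a nonempty Zariski open set.

We can therefore fix $I$, $m$, a *real* matrix $B$, and a nonempty Zariski open set $\mathcal O\subset\mathbb C^p$ with the following property. Each $a\in\mathcal O$ has an $L$-cheap subspace of codimension $\ell$ for which (5.1) is injective.

Apply Lemma 5.1 to $A=M_IB$, and take $(a,a')\in\Omega'\cap(\mathcal O\times\mathcal O)$. Since $\langle W,A\rangle=\langle WB^T,M\rangle$, we obtain at $a$ or at $a'$ an $L'$-cheap subspace of dimension at least $|I|m/2$. By injectivity of (5.1), it meets the $L$-cheap subspace at that point only at zero. Their sum is $(L+L')$-cheap. Thus $a$ or $a'$ lies in

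$$\mathcal Z:=\mathcal Z(\ell',L+L'),\qquad\ell'=\ell-\lceil|I|m/2\rceil.$$

The pairs considered form a nonempty open subset of $\mathbb R^{2p}$, which is Zariski dense in $\mathbb C^{2p}$. Hence $(\mathcal Z\times\mathbb C^p)\cup(\mathbb C^p\times\mathcal Z)=\mathbb C^{2p}$, and so $\mathcal Z=\mathbb C^p$. This proves (5.2).

Start from $\mathcal Z(n^2,0)=\mathbb C^p$. After $O(\log^22n)$ applications of (5.2), the codimension is zero. We may therefore take

$$L_j=O_j\big((L_{j-1}+T_*)\log^22n\big).$$

The theorem follows from $M(h)=M(0)+\sum_{j=1}^dM_0^{[j]}(h)$. □

*Remarks.* (i) The theorem applies to the Jacobian of any polynomial map $\mathbb R^n\to\mathbb R^n$ of bounded degree in its variables and data. Indeed, forward differentiation multiplies that Jacobian by a vector at a constant multiple of the cost of the map.

(ii) For (S), we used only that the algorithm returns the gradient when $f(a,\cdot)$ is linear. All our lower bounds thus hold for any notion of subgradient that is exact on linear functions.

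## 6. Lower bounds.

A *tetrahedron* in a 3-uniform hypergraph is a set of four vertices all of whose triples are edges. The hyperclique hypothesis of Lincoln, Vassilevska Williams, and Williams [20] asserts, in particular, that detecting one among $N$ vertices takes time $N^{4-o(1)}$. A polynomial improvement would give an exponential improvement over exhaustive search for Max-3-SAT [20]. Our trees are nonuniform and use exact real arithmetic, so we state the hypothesis for a model with the same features.

HYPOTHESIS 6.1. *There is no $\epsilon>0$ for which smooth programs of size $O(N^{4-\epsilon})$, with real constants, compute the number of tetrahedra of every 3-uniform hypergraph on $N$ vertices from its incidence array with error less than $1/2$.*

We use two facts about rectangular matrix multiplication.

**(M1)** An $n^6\times n$ matrix can be multiplied by an $n\times n^6$ matrix in $n^{12+o(1)}$ operations [9].

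**(M2)** For every $\epsilon>0$ there is an integer $\kappa$ such that an $S\times S$ matrix can be multiplied by an $S\times S^\kappa$ matrix in $O(S^{\kappa+1+\epsilon})$ operations [21].

The second fact lets us pay for the linear operations that $\underline L$ ignores.

LEMMA 6.2. *For every $d$ and $\epsilon>0$ there is an integer $\kappa$ with the following property. Let $g$ be a real polynomial of degree at most $d$ in at most $S$ variables, with $\underline L(g)\le S$. Then $g$ is a limit of real polynomials of degree at most $d$, each of which can be evaluated at $S^\kappa$ points by a smooth program of size $O_{d,\epsilon}(S^{\kappa+1+\epsilon})$.*

*Proof.* Take complex approximants of $g$ of complexity at most $S$. Truncate them to degree $d$ and take real parts of the coefficients. The results still converge to $g$.

In the computation of an approximant, split each intermediate result into homogeneous parts. The part of degree $j\ge1$ of a product $uv$ is

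$$u_0v_j+u_jv_0+\sum_{0<i<j}u_iv_{j-i},$$

where $u_0,v_0$ are constants. By induction, every part of degree $j\ge2$ is a linear combination of the products $u_iv_{j-i}$ with $0<i<j$. The truncated approximant can therefore be computed in $O(d)$ stages. Each stage consists of a constant linear map of dimension $O_d(S)$ and $O_d(S)$ multiplications. Passing to real arithmetic changes only the constants.

For $S^\kappa$ points at once, each linear map is a matrix product to which (M2) applies. □

THEOREM 6.3. *Under Hypothesis* 6.1, *no $\delta<1$ is admissible for* (S) *or for* (J). *Thus the least admissible exponent for each problem is exactly* 1.

*Proof.* Suppose that $\delta<1$ is admissible for either problem. Let $i,i'$ range over $n$ values and $j,k,l$ over $n^6$ values. With four arrays $a^1,\dots,a^4$ as data, define the $n\times n$ matrix

$$M_{ii'}=\sum_{j,k,l}a^1_{ikl}\,a^2_{i'jk}\,a^3_{i'jl}\,a^4_{jkl}.\tag{6.1}$$

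The product $Mx$ can be computed in three stages:

$$y_{jkl}=\sum_{i'}(x_{i'}a^2_{i'jk})\,a^3_{i'jl},\qquad z_{kl}=\sum_ja^4_{jkl}\,y_{jkl},\qquad (Mx)_i=\sum_{k,l}a^1_{ikl}\,z_{kl}.$$

For each $j$, the first stage is a matrix product of the shape in (M1). The other stages cost $O(n^{18})$. Hence $Mx$ has a smooth program of size $n^{18+o(1)}$. Its trace

$$g=\operatorname{tr}M=\sum_{i,j,k,l}a^1_{ikl}\,a^2_{ijk}\,a^3_{ijl}\,a^4_{jkl}\tag{6.2}$$

has $n^{19}$ terms, but Theorem 5.3 gives

$$\underline L(g)\le n^{18+\delta+o(1)}.$$

Fix $\gamma\in(\delta,1)$ and put $S=\lceil n^{18+\gamma}\rceil$. Choose $\epsilon,\theta>0$ with $(18+\gamma)(1+\epsilon)=19-\theta$. For large $n$, Lemma 6.2 evaluates arbitrarily accurate approximants of $g$ in batches of $S^\kappa$ points, at a cost of $O(n^{19-\theta})$ per point. Here $\kappa$ does not depend on $n$.

Now take a hypergraph on $N$ vertices. Let all four arrays equal its symmetric incidence array, and let all four indices range over the vertices. The sum in (6.2) is then 24 times the number of tetrahedra. Put

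$$\beta=\frac1{19(\kappa+1)},\qquad n=\lfloor N^\beta\rfloor.$$

Split the range of $i$ into blocks of length $n$ and the other ranges into blocks of length $n^6$, padding with zeros. The sum becomes a sum of $\Theta(N^4/n^{19})$ values of $g$. For large $N$ there are more than $S^\kappa$ of them, so they can be grouped into batches with at most a factor 2 of waste. The total size is

$$O(N^4n^{-\theta})=O(N^{4-\beta\theta}).$$

For each $N$ there are finitely many hypergraphs. A sufficiently accurate approximant therefore has error less than $1/2$ on all of them, contrary to Hypothesis 6.1. □

The next result does not use Hypothesis 6.1. For a trilinear form $\mathcal T$, its *asymptotic rank* is

$$\rho(\mathcal T)=\lim_{k\to\infty}\operatorname{rank}_{\mathbb C}(\mathcal T^{\otimes k})^{1/k}.$$

Let $\langle2,2,2\rangle$ be the form of $2\times2$ matrix multiplication, whose asymptotic rank is $2^\omega$. We recall three standard facts about a real form $\mathcal T$ on spaces of dimension at most $D$.

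**(R1)** Recursive evaluation computes $\mathcal T^{\otimes k}$ by a smooth program of size $\max\{\rho(\mathcal T),D\}^{k}\,2^{o(k)}$ [7].

**(R2)** The asymptotic rank is at most the border rank, which is $O(\underline L(\mathcal T))$ [2, 7].

**(R3)** $\rho(\mathcal T\otimes\langle2,2,2\rangle)\ge4\rho(\mathcal T)$. Indeed, $\rho$ is the maximum of Strassen's spectral points, each of which is multiplicative and is at least 4 on $\langle2,2,2\rangle$ [26].

THEOREM 6.4. *If some $\delta<2/3$ is admissible for* (S) *or for* (J), *then every real trilinear form on spaces of dimension at most $D$ has asymptotic rank at most $D$. In particular, $\omega=2$ and the set cover conjecture, as considered in* [3, 25], *is false.*

*Proof.* Let $\mathcal T$ be such a form, and double two of its arguments:

$$\mathcal T^+=\mathcal T(u_1,v,w_1)+\mathcal T(u_2,v,w_2).$$

For $n=2^k$, the form $(\mathcal T^+)^{\otimes k}$ is the trace of the $n\times n$ matrix

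$$M_{ii'}=\mathcal T^{\otimes k}(u_i,v,w_{i'}),$$

whose data are $v$ and the vectors $u_i,w_{i'}$. To compute $Mx$, form $w=\sum_{i'}x_{i'}w_{i'}$, compute the gradient of $\mathcal T^{\otimes k}(\cdot,v,w)$, and pair it with each $u_i$. By (R1) and [2], the size $s$ of this program satisfies

$$s+n^2\le\max\{\rho(\mathcal T),4D\}^{k+o(k)}.$$

Apply Theorem 5.3 and (R2), take $k$th roots, and let $k\to\infty$. This gives

$$\rho(\mathcal T^+)\le2^\delta\max\{\rho(\mathcal T),4D\}.$$

Doubling each of the three pairs of arguments in turn produces $\mathcal T\otimes\langle2,2,2\rangle$. All dimensions stay at most $4D$, so

$$\rho(\mathcal T\otimes\langle2,2,2\rangle)\le2^{3\delta}\max\{\rho(\mathcal T),16D\}.$$

Suppose that $\rho(\mathcal T)>D$. Replacing $\mathcal T$ and $D$ by suitable powers, we may assume that $\rho(\mathcal T)\ge16D$. Then (R3) gives $4\le2^{3\delta}$, contrary to $\delta<2/3$.

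Taking $\mathcal T=\langle2,2,2\rangle$ yields $\omega=2$. The statement about set cover follows from [3, 25], where the conjecture is refuted under this bound on the asymptotic rank of certain forms with coefficients 0 and 1. □

## 7. Conclusions.

We have shown that a deterministic method for one generalized derivative, valid for all real data, contains an approximate method for a whole Jacobian of bounded degree. Under Hypothesis 6.1, the direction search of [13] and lexicographic differentiation therefore have the optimal exponent of $n$ in their total operation count, whereas one random direction removes that factor.

The tight bound is conditional, and we do not know that Hypothesis 6.1 follows from its usual form for word machines. Removing the hypothesis for our instances would require a major advance. They can be solved by forming the matrix (6.1), so an unconditional bound would give a polynomially superlinear circuit lower bound for an explicit quartic map.

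The results concern exact answers for arbitrary real data supplied at run time. They do not address bit complexity or algorithms prepared in advance for fixed data. Nor do they restrict methods that accept larger derivative sets, such as the set of all matrices produced by a formal chain rule. It remains open whether the exponent $2/3$ in Theorem 6.4 can be raised to 1.
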